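\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\nid{\noindent}
\def\pb{\bar p}

\begin{document}

\title{Pure Significance Tests against the Uniform Alternative: Short Proofs and the Full Binomial Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\nid Perlman (2024) conjectured that, under the uniform alternative, the expected $p$-value of the {\it pure significance test} of a Binomial$(n,p)$ hypothesis is largest at $p=\frac12$. His principal result asserts this for $p\ge\frac n{n+1}$ and for $p$ near $\frac12$. We prove that result in a few lines, with no combinatorial identity, no estimate of binomial coefficients, and no distinction between even and odd $n$. One point, $(n,p)=(2,\frac23)$, must be deleted from the statement, which is false there. A separate rearrangement argument shows that this is the only exception in the whole range $\frac12<p\le1$. His two Schur-monotonicity results for multinomial tests are obtained from a single differentiation.
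\end{abstract}

\nid{\bf 1. Pure significance tests and expected $p$-values.}

\nid Let $f$ be a probability mass function (pmf) on a finite set. The {\it pure significance test (PST)} of the hypothesis $X\sim f$ assigns to an outcome $y$ the $p$-value
\begin{equation}
\pi_f(y)=\P_f[f(X)\le f(y)].
\end{equation}
Perlman (2024), cited below as [P], regards this as a likelihood ratio test (LRT) against the uniform pmf $f_{\rm unif}$. One measure of its sensitivity is the {\it expected $p$-value (EPV)} $\E_{\rm unif}[\pi_f(Y)]$; see Sackrowitz and Samuel-Cahn (1999) for this criterion.

The central question of [P] is whether equal cell probabilities (ecp) maximize the EPV among multinomial hypotheses. No statement in [P] is labelled a theorem. We take as its main result Proposition 5.2, which treats this question for two ranges of the binomial parameter. The only proof known to us is the original one. It evaluates $\sum_x|n-2x|\binom nx$ in closed form, bounds the answer by an inequality of Krafft (2000), and determines the exact order of the binomial probabilities near $p=\frac12$. Each step is carried out separately for even and odd $n$.

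None of these three steps is needed. The complete new proof is in Section 3 and depends on no other section. It uses only that the mean distance of a simple random walk from the origin cannot decrease, and that strict inequalities survive a small change in $p$. It also accounts for a tie at $p=\frac n{n+1}$ that is omitted in [P] and that reverses the conclusion when $n=2$.

Section 2 first gives a common short proof of the multinomial Propositions 4.1 and 4.2 of [P]. Section 4 goes beyond [P] and settles its binomial Conjecture 5.1 for all $n$ and $p$. The details of this extension for even $n$ are in the Appendix. Throughout, $n\ge1$.
\vskip8pt

\nid{\bf 2. The multinomial testing problems.}

\nid Let ${\bf X}$ have the multinomial pmf $f_{\bf p}({\bf x})=\binom n{\bf x}{\bf p}^{\bf x}$ with $k$ cells and $n$ trials, where ${\bf p}^{\bf x}=\prod_jp_j^{x_j}$ and $0^0=1$. The PST of the ecp hypothesis, and the LRT of the whole multinomial family against $f_{\rm unif}$, are based respectively on
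\[
f_{\rm ecp}({\bf x})=\frac{n!}{k^n}\prod_{j=1}^k\frac1{x_j!},\qquad
L({\bf x})=\prod_{j=1}^k\frac{x_j!}{x_j^{x_j}}.
\]
We use Schur's criterion ([MOA], Theorem 3.A.4): a symmetric, continuously differentiable function $F$ on $(0,\infty)^k$ is Schur-concave if $\partial_1F\le\partial_2F$ whenever $p_1\ge p_2$. For a polynomial the conclusion extends to $[0,\infty)^k$ by continuity.
\vskip4pt

\nid{\bf Proposition 2.1} ([P], Propositions 4.1 and 4.2){\bf.} For every $c$, both $\P_{\bf p}[f_{\rm ecp}({\bf X})>c]$ and $\P_{\bf p}[L({\bf X})\ge c]$ are Schur-concave in ${\bf p}$.
\vskip2pt

\nid{\bf Proof.} Let $\phi$ be the indicator of either event and let $F({\bf p})=\sum_{\bf x}\phi({\bf x})\binom n{\bf x}{\bf p}^{\bf x}$. Let ${\bf z}$ range over the outcomes of $n-1$ trials, let ${\bf z}'$ be ${\bf z}$ with its first two coordinates exchanged, and let ${\bf e}_j$ be the $j$th unit vector. Then $\partial_jF=n\sum_{\bf z}\phi({\bf z}+{\bf e}_j)\binom{n-1}{\bf z}{\bf p}^{\bf z}$. Since $\phi$ is symmetric, pairing ${\bf z}$ with ${\bf z}'$ gives
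\[
\partial_1F-\partial_2F=n\sum_{{\bf z}:\,z_1>z_2}\binom{n-1}{\bf z}
\big[\phi({\bf z}+{\bf e}_1)-\phi({\bf z}+{\bf e}_2)\big]\big[{\bf p}^{\bf z}-{\bf p}^{{\bf z}'}\big].
\]
The second bracket is nonnegative if $p_1\ge p_2$. The first is nonpositive, because raising a count from $z$ to $z+1$ multiplies $1/z!$ by $1/(z+1)$ and $z!/z^z$ by $(z/(z+1))^z$, and both factors decrease with $z$.\hfill$\square$
\vskip4pt

The differentiation is the standard one behind the preservation theorem of Rinott (1973), which [P] quotes. Applying it directly removes the need for that theorem and for Muirhead's lemma on integer vectors.
\vskip4pt

\nid{\bf Remark 2.2.} Proposition 3.1 of [P], which says that $f_{\rm ecp}$ is the multinomial pmf nearest to $f_{\rm unif}$ in Kullback-Leibler divergence, needs no new proof. Perlman's argument amounts to one line: since $\E_{\rm unif}X_j=n/k$, the arithmetic-geometric mean inequality gives $\E_{\rm unif}\log(f_{\rm ecp}/f_{\bf p})=-\frac nk\log\prod_j(kp_j)>0$ unless all $p_j$ are equal.\hfill$\square$
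\vskip8pt

\nid{\bf 3. The binomial case: $p$ near $\frac12$ or $1$.}

\nid Write $\pb=1-p$ and let $X$ have pmf $f_p(x)=\binom nxp^x\pb^{\,n-x}$, $0\le x\le n$. For $0<p<1$,
\begin{equation}\label{ratio}
\frac{f_p(x)}{f_p(x-1)}=\frac{n+1-x}x\cdot\frac p\pb,\qquad 1\le x\le n.
\end{equation}
The EPV equals $(1+R(p))/(n+1)$, where
\[
R(p)=\sum_{x=0}^n\big(q_p(x)-1\big)f_p(x),\qquad
q_p(x)=\big|\{0\le y\le n: f_p(y)\ge f_p(x)\}\big|.
\]
Thus Conjecture 5.1 of [P] states that $R(p)<R(\frac12)$ for $\frac12<p\le1$.

When $p=\frac12$ the values $y$ counted by $q_p(x)$ are those between $x$ and $n-x$ inclusive. Hence
\[
\mu_n:=R(\tfrac12)=\E_{1/2}|2X-n|
\]
is the mean distance from the origin of a simple symmetric random walk after $n$ steps. Because $\frac12|s+1|+\frac12|s-1|\ge|s|$,
\begin{equation}\label{walk}
\mu_n\ \text{is nondecreasing in } n,\qquad \mu_1=1,\qquad \mu_3=\tfrac32.
\end{equation}

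\nid{\bf Proposition 3.1} ([P], Proposition 5.2, corrected){\bf.} Let $p>\frac12$. Then $R(p)<R(\frac12)$ in each of the following cases:
\vskip2pt
\nid(i) $\frac n{n+1}\le p\le1$ and $(n,p)\ne(2,\frac23)$;
\vskip2pt
\nid(ii) $p<\frac12+\delta_n$, where $\delta_n>0$ is sufficiently small.
\vskip4pt

\nid{\bf Proof.} (i) Clearly $R(1)=0<\mu_n$. If $\frac n{n+1}<p<1$ then $f_p$ is strictly increasing by \eqref{ratio}, so $q_p(x)-1=n-x$ and $R(p)=n\pb<1\le\mu_n$ by \eqref{walk}. If $p=\frac n{n+1}$ then $n\ge3$ by hypothesis. The only tie is $f_p(n-1)=f_p(n)$, which adds $p^n=(1+\frac1n)^{-n}\le\frac12$ to the sum. Therefore $R(p)=n\pb+p^n<\frac32\le\mu_n$.

(ii) For $p$ near $\frac12$, every strict inequality $f_{1/2}(y)<f_{1/2}(x)$ holds also for $f_p$, so $q_p\le q_{1/2}$. Moreover $f_p(0)<f_p(n)$, so $q_p(n)\le n=q_{1/2}(n)-1$. Hence
\[
R(p)\le\E_p|2X-n|-p^n,
\]
and the right side tends to $\mu_n-2^{-n}<\mu_n$ as $p\downarrow\frac12$.\hfill$\square$
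\vskip4pt

The statement in [P] also asks that $\delta_n$ not exceed a specified positive number $\epsilon_n$, which is achieved by decreasing $\delta_n$. The value $n\pb$ in (i) and the idea of letting $p\downarrow\frac12$ in (ii) come from [P].
\vskip4pt

\nid{\bf Remark 3.2.} The exception in (i) is necessary. For $n=2$ and $p=\frac23$ we have $f_p=(\frac19,\frac49,\frac49)$ and $q_p=(3,2,2)$, so $R(\frac23)=\frac{10}9>1=R(\frac12)$. Thus Proposition 3.1 contains every true case of the original statement.\hfill$\square$
\vskip8pt

\nid{\bf 4. The ordered binomial probabilities: all $p$.}

\nid The restrictions on $p$ can be removed by comparing $R(p)$ with
\[
D(p):=2\,\E_p|X-np|,\qquad D(\tfrac12)=\mu_n.
\]
Put $N=n+1$. For $0<p<1$, let $g_1\ge\dots\ge g_N$ be the probabilities $f_p(x)$ in decreasing order; read backwards, they form Perlman's {\it ordered binomial distribution}. Call $g_i$ {\it untied} if it differs from all the others. The ratios \eqref{ratio} strictly decrease, so $f_p$ rises strictly to one mode or two adjacent modes and then falls strictly. In particular, no value occurs more than twice.
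\vskip4pt

\nid{\bf Lemma 4.1.} For $0<p<1$,
\begin{equation}\label{rearr}
R(p)+\sum_{i\ {\rm even},\ g_i\ {\rm untied}}g_i\ =\ 2\sum_{i=1}^N\lfloor i/2\rfloor g_i\ \le\ D(p).
\end{equation}

\nid{\bf Proof.} An untied $g_i$ contributes $(i-1)g_i$ to $R(p)$. A tied pair $g_i=g_{i+1}$ contributes $2ig_i$, and $i=\lfloor i/2\rfloor+\lfloor(i+1)/2\rfloor$. This gives the equality.

The distances from an integer $c$ to all the integers are $0,1,1,2,2,\dots$. A weighted sum of these is least when the larger weights go with the smaller distances, so $\E_p|X-c|\ge\sum_i\lfloor i/2\rfloor g_i$. The left side is linear in $c$ between consecutive integers, so the bound also holds at $c=np$.\hfill$\square$
\vskip4pt

The rearrangement step is classical; see Chapter X of Hardy, Littlewood and P\'olya (1952), and Atminas and Kurauskas (2025) for general measures of dispersion. The next lemma is also essentially known. Part (i) is De Moivre's formula (see Diaconis and Zabell (1991)), and the maximum over $p$ was studied by Blyth (1980). We include a proof. For $1\le a\le n$, {\it always write $b=N-a$}, and define
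\begin{equation}\label{Da}
D_a(p)=\frac{4\,n!\,p^a\pb^{\,b}}{(a-1)!\,(b-1)!}=4a\pb\,f_p(a)=4bp\,f_p(a-1).
\end{equation}

\nid{\bf Lemma 4.2.} (i) $D(p)=\max_aD_a(p)$, and $a$ attains the maximum whenever $a-1\le np\le a$.
\vskip2pt
\nid(ii) If $n$ is odd then $D(p)<\mu_n$ for $p\ne\frac12$.
\vskip2pt
\nid(iii) If $n$ is even then $(1-\frac1{2N})D(p)<\mu_n$ for all $p$.
\vskip4pt

\nid{\bf Proof.} Set $D_N=0$. By \eqref{Da}, $D_x(p)-D_{x+1}(p)=4(x-np)f_p(x)$, so $D_a(p)=4\sum_{x\ge a}(x-np)f_p(x)$. Since $D(p)=4\E_p(X-np)^+$, (i) follows.

The function $D_a$ has its unique maximum at $p=a/N$, with value $4\,n!\,N^{-N}h(a)h(b)$, where $h(a)=a^a/(a-1)!$. The ratio $h(a+1)/h(a)=(1+\frac1a)^{a+1}$ strictly decreases, so this value is largest exactly when $|a-b|\le1$. For odd $n$ this means $a/N=\frac12$, which proves (ii). For $n=2m$ we have $D_{m+1}(\frac12)=\mu_n$ by (i), so
\[
D(p)\le D_{m+1}\Big(\frac{m+1}N\Big)=\mu_n\Big(1+\frac1N\Big)\Big(1-\frac1{N^2}\Big)^m.
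\]
Now (iii) follows from $(1-\frac1{2N})(1+\frac1N)=1+\frac m{N^2}\le(1+\frac1{N^2})^m$.\hfill$\square$
\vskip6pt

\nid{\bf Proposition 4.3.} If $\frac12<p\le1$ and $(n,p)\ne(2,\frac23)$, then $R(p)<R(\frac12)$. Hence, since $R(p)=R(1-p)$, for every $n\ne2$ the EPV has its unique maximum at $p=\frac12$.
\vskip2pt

\nid{\bf Proof.} Since $R(1)=0$, assume $p<1$. For odd $n$, the two lemmas give $R(p)\le D(p)<\mu_n$. For even $n$, they show that either of the following conditions suffices:
\begin{gather}
g_i\ge D(p)/(2N)\ \text{ for some untied } g_i \text{ with } i \text{ even};\label{A}\\
D(p)<\mu_n.\label{B}
\end{gather}
The Appendix verifies \eqref{A} or \eqref{B} unless $p=\frac n{n+1}$ or $(n,p)=(4,\frac35)$. The former case is covered by Proposition 3.1(i). In the latter, $625f_p=(16,96,216,216,81)$ and $q_p=(5,3,2,2,4)$, so $R(p)=\frac{931}{625}<\frac32\le\mu_4$.\hfill$\square$
\vskip14pt

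\centerline{\bf Appendix}
\vskip8pt

\nid{\bf Verification of \eqref{A} or \eqref{B}.} Let $n=2m$ and $\frac12<p<1$, with $p\ne\frac n{n+1}$ and $(n,p)\ne(4,\frac35)$. There are three cases.
\vskip4pt

(i) {\it $g_2$ is untied.} Choose $a$ with $a-1\le np\le a$. Then $p\le a/n$ and $\pb\le b/n$, so both $4a\pb$ and $4bp$ are at most $4ab/n\le N^2/n\le2N$. By \eqref{Da} and Lemma 4.2(i), both $f_p(a)$ and $f_p(a-1)$ are at least $D(p)/(2N)$. Thus \eqref{A} holds with $i=2$.
\vskip4pt

(ii) {\it $g_1=g_2$.} Let the modes be $a-1$ and $a$. Then $p=a/N$ by \eqref{ratio}, and our assumptions give $a>b\ge2$. Again by \eqref{ratio},
\[
\frac{f_p(a-3)}{f_p(a-2)}<\frac b{b+2}<1-\frac1{b^2}<\frac{1-b^{-2}}{1-a^{-2}}=\frac{f_p(a+1)}{f_p(a-2)}<1.
\]
Hence $g_3=f_p(a-2)$, and $g_4=f_p(a+1)$ is untied. Since $np=a-p$, we have $D(p)=D_a(p)=4abg_1/N$. So \eqref{A} with $i=4$ reads
\[
\frac{g_4}{g_1}=\frac{1-1/b}{1+1/a}\ge\frac{2ab}{(a+b)^2}.
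\]
If $b\ge3$, the left side is at least $\frac12$ and the right side is at most $\frac12$. If $b=2$, the inequality becomes $(a+2)^2\ge8(a+1)$, which holds for $a\ge5$. This suffices, because $a=n-1$ is then odd and $a=3$ is the excluded point $(4,\frac35)$.
\vskip4pt

(iii) {\it $g_2=g_3$.} Here the mode $j$ is unique and $f_p(j-1)=f_p(j+1)$. By \eqref{ratio}, $p=p_j$, where
\[
\Big(\frac{p_j}{1-p_j}\Big)^2=\frac{j(j+1)}{(n-j)(n-j+1)}.
\]
Since $p_m=\frac12$, we have $m<j<n$. So \eqref{B} follows if $D(p_a)<D(p_{a-1})$ for every $a$ with $m<a<n$, that is, with $a>b\ge2$.

The odds $p_a/(1-p_a)$ are the geometric mean of $\frac{a+1}b$ and the larger number $\frac a{b-1}$. They therefore lie between $\frac{a-1}b$ and $\frac a{b-1}$, which means that $a-1\le np_a\le a$. By Lemma 4.2(i), it remains to show that $D_a(p_a)<D_a(p_{a-1})$.

Move $p$ from $p_{a-1}$ to $p_a$ by letting its odds $t=p/\pb$ depend on $s\in[-1,1]$:
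\[
t=\sqrt{\frac{a(a+s)}{b(b-s)}},\qquad\text{and put}\quad w=\sqrt{\frac{(a+s)(b-s)}{ab}}.
\]
Then $aw=t(b-s)$ and $btw=a+s$, so $(a-bt)(1+w)=-s(1+t)$. Because $D_a$ is proportional to $t^a/(1+t)^N$,
\[
\frac d{ds}\log D_a=\frac{a-bt}{1+t}\cdot\frac{d\log t}{ds}=-\frac s{1+w}\cdot\frac N{2abw^2}.
\]
Since $a>b$, we have $0<w(s)<w(-s)$ for $0<s\le1$. The integral of this derivative over $[-1,1]$ is therefore negative, as required.\hfill$\square$
\vskip14pt

\centerline{\bf References}
\def\new{\vskip.25cm\hangindent=1.5pc\noindent}

\new [AK] Atminas, A. and V. Kurauskas (2025). Rearrangements of distributions on integers that minimize variance. arXiv:2510.07899.

\new [B] Blyth, C. R. (1980). Expected absolute error of the usual estimator of the binomial parameter. {\it Amer. Statistician} {\bf 34} 155-157.

\new [DZ] Diaconis, P. and S. Zabell (1991). Closed form summation for classical distributions: variations on a theme of De Moivre. {\it Statist. Sci.} {\bf 6} 284-302.

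\new [HLP] Hardy, G. H., J. E. Littlewood, G. P\'olya (1952). {\it Inequalities (2nd ed.)}, Cambridge University Press.

\new [K] Krafft, O. (2000). Problem 10819. {\it Amer. Math. Monthly} {\bf 107} 652.

\new [MOA] Marshall, A. W., I. Olkin, B. C. Arnold (2011). {\it Inequalities: Theory of Majorization and its Applications (2nd ed.)}, Springer, New York.

\new [P] Perlman, M. D. (2024). Pure significance tests for multinomial and binomial distributions: the uniform alternative. arXiv:2404.13248.

\new [R] Rinott, Y. (1973). Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. {\it Israel J. Math.} {\bf 15} 60-77.

\new [SS] Sackrowitz, H. and E. Samuel-Cahn (1999). $P$ values as random variables - expected $p$ values. {\it Amer. Statistician} {\bf 53} 326-331.

\end{document}
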